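# On Pair Budgets, Nearest Neighbors and the Necessity of Over-parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

LogDet metric learning has one dual variable per pair constraint, and it is known to generalize even when the number $m$ of constraints far exceeds the sample size $n$. We ask whether such over-parameterization is ever necessary. Firstly, we bound the errors of the $k$-nearest-neighbor rule by the number of pairs that a learned metric violates. Secondly, under strict threshold realizability, we determine the worst-case risk of this rule in terms of $n$, $m$ and $k$, with constants independent of the dimension. The rate changes when the ratio of the two distance thresholds crosses $2$, $2+\sqrt2$ and $4$. Thirdly, we deduce that for fixed $k$ and randomly selected pairs, the worst-case risk vanishes if and only if $m/n\to\infty$. The rate $1/n$ takes $\Theta(n^2)$ constraints below the ratio $2+\sqrt2$, and $\Theta(n\log n)$ from that ratio on. In contrast, the metric itself generalizes at rate $1/n$ from $O(n)$ constraints.

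## 1 Introduction

Information-theoretic metric learning (ITML) seeks the Mahalanobis matrix closest to a reference matrix in LogDet divergence, subject to constraints on selected pairs (Davis et al., 2007). Same-class pairs should have squared distance at most $u$, and different-class pairs at least $l>u$. Zhou (2021) counted the dual variables of these constraints as parameters and asked why having more of them than observations does not cause overfitting.

Anonymous (2026) proved that, if some metric of bounded divergence meets the thresholds on the population, an SVM trained after ITML has risk $O(n^{-1/(s+2)})$ with $\Theta(n^2)$ constraints. Here $s$ is a covering dimension. Their Remark 4.3 adds that the same rate holds with no constraints at all. Work on pair subsampling likewise finds that $O(n)$ random pairs preserve the $n^{-1/2}$ rate for the pairwise loss (Clémençon et al., 2016; Davy et al., 2026). These results suggest that a superlinear pair budget is harmless but redundant.

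In this paper, we show that it is necessary for nearest neighbors, the classifier with which ITML was introduced. For fixed $k$, the worst-case risk after learning from about $m\ge n$ random pairs depends on $\rho=l/u$ as follows.

| Threshold ratio | Order of the risk | Budget needed for risk $O(1/n)$ |
|---|---|---|
| $1<\rho<2$ | $n/m$ | $\Theta(n^2)$ |
| $2\le\rho<2+\sqrt2$ | $m^{-1/2}+e^{-\Theta(m/n)}$ | $\Theta(n^2)$ |
| $\rho\ge2+\sqrt2$ | $n^{-1}+e^{-\Theta(m/n)}$ | $\Theta(n\log n)$ |

Random selection can leave about $V=n^2/m$ training pairs violated. The ratio $\rho$ determines whether these pairs can cause about $V$ errors, about $\sqrt V$ errors, or only boundedly many.

Our contributions are the following.

- We prove a deterministic inequality between violated pairs and nearest-neighbor errors, and give examples showing that its three critical ratios are exact.
- We obtain matching upper and lower risk bounds for hard-constraint and sum-slack ITML, uniformly in $k$, with no assumption on the dimension or the radius of the data.
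- We extend the rates, up to one logarithm, to the realizability assumption and sampling scheme of Anonymous (2026). At their quadratic budget, this gives expected risk $O(\log n/n)$ in every dimension.

Section 2 fixes the setting. Section 3 relates violated pairs to errors, and Section 4 derives the risk bounds. Section 5 reviews earlier work, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries and Notations

The sample $S=((X_i,Y_i))_{i=1}^n$ is i.i.d. from a distribution $\mu$ on $\mathbb R^d\times\{0,1\}$. For a pair $e=(i,j)$, write $v_e=X_i-X_j$ and $q_A(e)=q_A(i,j)=v_e^\top Av_e$. After a linear change of variables, the reference matrix is $I$ and the thresholds are $1$ and $\rho>1$. Put

$$\varphi(t)=t-\log t-1,\qquad D(A)=\operatorname{tr}A-\log\det A-d,\qquad \mathcal A_C=\{A\succ0:D(A)\le C\}.$$

Given a set $T$ of pairs, ITML returns

$$A_T=\operatorname*{argmin}_{A\succ0}\ D(A)+\gamma\sum_{e\in T}\varphi_e(q_A(e)).\tag{1}$$

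Here $\varphi_e(q)=\varphi(\max\{1,q\})$ for a same-class pair, and $\varphi_e(q)=\varphi(\min\{1,q/\rho\})$ otherwise. A finite $\gamma>0$ gives the sum-slack formulation with its slacks eliminated. The value $\gamma=\infty$, with $\infty\cdot0=0$, gives hard constraints.

Fix $C>0$, $\pi_0\in(0,1/2]$ and $\eta\in[0,1)$. Let $\mathcal P_\eta$ consist of all distributions, in all dimensions, whose classes have probability at least $\pi_0$ and for which some $A^\dagger\in\mathcal A_C$ satisfies, almost surely,

$$Y_1=Y_2\implies q_{A^\dagger}(1,2)\le1-\eta,\qquad Y_1\ne Y_2\implies q_{A^\dagger}(1,2)\ge(1+\eta)\rho.\tag{2}$$

The case $\eta=0$ is the population threshold realizability of Anonymous (2026). We call $\eta>0$ *strict* realizability. It holds whenever ITML is run with thresholds slightly looser than realizable ones. Comparison with $A^\dagger$, compactness of $\mathcal A_C$ and strict convexity show that $A_T$ exists, is unique, and lies in $\mathcal A_C$.

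Given $S$, each pair $e$ enters $T$ independently with probability $\theta_e$. This probability is $\theta_+$ for same-class pairs and $\theta$ for different-class pairs. Throughout,

$$1/n\le\theta_+\le\theta\le1,\qquad m=\theta n^2,\qquad 1\le k\le\pi_0n/8.$$

The expected number of constraints is then $\Theta(m)$. The classifier takes a majority vote among the $k$ nearest training points under $q_{A_T}$, with any fixed tie rules. We write $\mathcal R_\eta$ for the supremum over $\mathcal P_\eta$ of its expected misclassification probability.

A pair is *$s$-violated* by $A$ if it is same-class with $q_A>e^s$, or different-class with $q_A<e^{-s}\rho$. Two matrices are *$s$-close* if $e^{-s}q_A\le q_B\le e^sq_A$ on all pairs under consideration. The letter $c$ denotes constants depending only on $\rho,C,\eta,\pi_0,\gamma$, whose values may change between occurrences.

## 3 Violated Pairs and Nearest Neighbors

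We first bound errors by violated pairs, then bound the number of violated pairs, and finally describe the extremal configurations. Appendix B contains the proofs.

### 3.1 Exposed sets

Fix a finite sample $W$ whose pairs satisfy (2), a matrix $A\in\mathcal A_C$, a label $y$ and a tolerance $\epsilon\in(0,1]$. Let $W_y$ be the set of indices with label $y$, and put $n_y=|W_y|$ and $\kappa=e^{3\epsilon}$. Without a prefix, *violated* means $3\epsilon$-violated.

**Definition 3.1 (Exposed set).** An index of either label is *light* if it forms a violated pair with at most $n_y/4$ members of $W_y$. A set $F\subseteq W_y$ of light indices is *$(k,\ell)$-exposed* if each $i\in F$ is assigned a set $H(i)$ of light indices outside $W_y$, with $k/4\le|H(i)|\le k$, such that every $h\in H(i)$ satisfies

$$q_A(i,h)\le\kappa\,q_A(i,i')\quad\text{for all but at most $\ell$ indices }i'\in W_y.\tag{3}$$

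We write $V$ for the number of violated pairs between $F$ and $\bigcup_{i\in F}H(i)$.

In our applications, $F$ consists of misclassified points and $H(i)$ of neighbors with the other label.

**Theorem 3.2 (Counting errors).** *Suppose that $\eta>0$ or $\rho\notin\{2,2+\sqrt2\}$. There is $\epsilon\in(0,1]$, depending only on $\rho,C,\eta$, such that every $(k,\ell)$-exposed set with $k\le\ell<3n_y/4$ satisfies:*

*(a) $|F|\le4V/k$;*

*(b) $|F|\le c\sqrt{\ell V/k}$ if $\rho\ge2$;*

*(c) $|F|\le c\ell$ if $\rho\ge2+\sqrt2$;*

*(d) $F=\varnothing$ if $\rho\ge4$.*

### 3.2 Stability guarantees

The optimality condition for (1) is

$$A_T^{-1}=I+\sum_{e\in T}\lambda_ev_ev_e^\top,\tag{4}$$

where $\lambda_e$ is a subgradient of $\gamma\varphi_e$ at $q_{A_T}(e)$. For $\gamma=\infty$, this is the KKT condition, which is necessary because the constraints are affine. Define the *weight* of $U\subseteq T$ by $w(U)=\sum_{e\in U}|\lambda_e|q_{A_T}(e)$.

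**Proposition 3.3 (Dual weight).** *If $\eta>0$, then $w(T)\le C/\eta$. Moreover, if $\epsilon\in(0,1]$ and $w(U)\le\epsilon/4$, then $A_{T\setminus U}$ and $A_T$ are $\epsilon$-close.*

The total weight thus stays bounded however many dual variables there are. This also controls the pairs that were not selected.

**Proposition 3.4 (Violated pairs).** *Let $\eta>0$ and $\epsilon\in(0,1]$. Fix a sample satisfying (2), and let $G_+$ and $G_-$ be the sets of same-class and different-class pairs violated by $A_T$. With $c$ also depending on $\epsilon$,*

$$\Pr\{\theta_+|G_+|+\theta|G_-|\ge\tau\}\le ce^{-\tau/c}\qquad(\tau\ge0).$$

*In particular, $\mathbb E|G_+|\le c/\theta_+$ and $\mathbb E|G_-|\le c/\theta$.*

### 3.3 Examples

Each configuration below has *victims* of label $1$, *hubs* of label $0$, and two points $P_1,P_0$ of labels $1,0$. Take $t<1$ close to one and put $a=t/\sqrt2$. Let $e_1,\dots,e_n$ be unit vectors with $|\langle e_g,e_{g'}\rangle|\le\delta$ for $g\ne g'$. Random sign vectors provide such a family in dimension $O(\delta^{-2}\log n)$. To each listed point of label $y$, we prepend a coordinate $\delta y$.

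| Example | Range | Victims | Hubs | $P_1$ | $P_0$ | Exceptional pairs |
|---|---|---|---|---|---|---|
| A | $\rho<2$ | $(0,ae_g)$ | $(-ta,0)$ | $(a,0)$ | $(-2a,0)$ | victim–hub |
| B | $\rho<2+\sqrt2$ | $(0,ae_g)$ | $(-t^2,ae_g)$ | $(a,0)$ | $(-t^2-a,0)$ | victim–hub |
| C | $\rho<4$ | $(0,0)$ | $(-t^2,0)$ | $(t,0)$ | $(-t^2-t,0)$ | victim–hub |
| D | any $\rho$ | $(0,0)$ | $(0,0)$ | $(2\rho,0)$ | $(-t,0)$ | those containing the victim |
| E | any $\rho$ | $(0,ae_g)$ | $(0,0)$ | $(a,0)$ | $(-2\rho,0)$ | those containing the hub |

In Example B, each victim has its own hub, with the same index $g$, and all victim–hub pairs are exceptional. The other examples have a single hub.

**Proposition 3.5.** *There are $t,\delta,C_0,\eta_0>0$, depending only on $\rho$, such that in every example whose range contains $\rho$:*

*(i) the matrix $I$ meets the threshold of every nonexceptional pair;*

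*(ii) each victim is strictly closer to its hub than to any other point;*

*(iii) some $A^\dagger\in\mathcal A_{C_0}$ satisfies (2) with $\eta=\eta_0$ on all pairs.*

## 4 When Over-parameterization Is Necessary

We now combine these results. Appendix C contains the proofs.

### 4.1 Pair budgets and classification risk

Define

$$r=\begin{cases}\dfrac n{km},&1<\rho<2,\\[6pt] \min\Big\{\dfrac n{km},\dfrac1{\sqrt m}\Big\},&2\le\rho<2+\sqrt2,\\[6pt] \min\Big\{\dfrac n{km},\dfrac kn\Big\},&2+\sqrt2\le\rho<4,\\[6pt] 0,&\rho\ge4.\end{cases}$$

**Theorem 4.1 (Classification risk).** *Let $\eta>0$. For hard-constraint or sum-slack ITML,*

$$\mathcal R_\eta\le c\Big(r+\frac1n+e^{-km/(cn)}\Big).$$

*If $C\ge C_0$ and $\eta\le\eta_0$, then also*

$$\mathcal R_\eta\ge\frac1c\Big(r+\frac1n+e^{-ckm/n}\Big).$$

*The lower bound holds already for balanced classes in dimension $O(\log n)$. It applies to every learner that returns $I$ whenever $I$ satisfies all selected constraints.*

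Neither bound involves $\theta_+$. Linearly many same-class pairs therefore suffice, and the rate is set by the different-class budget. Fixing $k$ gives the following consequence.

**Corollary 4.2 (Necessary budgets).** *Fix $k$, $C\ge C_0$ and $0<\eta\le\eta_0$, and let $n\to\infty$.*

*(i) For every $\rho>1$, $\mathcal R_\eta\to0$ if and only if $m/n\to\infty$.*

*(ii) If $\rho<2+\sqrt2$, then $\mathcal R_\eta=O(1/n)$ if and only if $m=\Omega(n^2)$.*

*(iii) If $\rho\ge2+\sqrt2$, the smallest budgets giving $\mathcal R_\eta=O(1/n)$ have order $n\log n$.*

The pairwise loss does not show these differences.

**Proposition 4.3 (Pairwise risk).** *Let $\eta>0$ and $s\in(0,1]$. At every budget $m\ge n$, an independent test pair is $s$-violated by $A_T$ with probability at most $c/n$, where $c$ also depends on $s$.*

At $m=n$, the learned metric is thus accurate on all but an $O(1/n)$ fraction of test pairs, while its nearest-neighbor risk can stay bounded away from zero.

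**Remark 4.4 (Dimension and scope).** In dimension $d$, the risk is at most $kc^d/n$ at every budget (Appendix C.3). For fixed $k$, the transitions therefore do not appear in fixed-dimensional asymptotics, and polynomially slower rates require $d=\Omega(\log n)$. Our lower bounds concern random pair selection, and do not apply when violated pairs are searched for. We have not optimized the dependence of the constants on $C$ and $\eta$.

### 4.2 Exact thresholds

When $\eta=0$, Proposition 3.3 no longer bounds the dual weight. A uniform argument recovers the rates up to a logarithm.

**Theorem 4.5 (Exact realizability).** *Let $\rho\notin\{2,2+\sqrt2\}$. There is $c$ such that, whenever $km\ge cn\log n$,*

$$\mathcal R_0\le c\,(r+1/n)\log n,\qquad\text{and}\qquad\mathcal R_0\ge(r+1/n)/c\quad\text{if }C\ge C_0.$$

*Both bounds remain true if one selects uniform subsets of $\lfloor\theta_+N_+\rfloor$ and $\lfloor\theta N_-\rfloor$ pairs from the same-class and different-class pools, whose sizes are $N_+$ and $N_-$. The upper bound also holds for any measurable learner whose output lies in $\mathcal A_C$ and satisfies the selected constraints.*

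At the two excluded ratios, running the proof with a slightly smaller $\rho$ gives the upper bound of the preceding regime. In particular, $m=\Theta(n^2)$ gives expected risk $O(\log n/n)$ for every $\rho>1$.

## 5 Related Work

**Pair budgets in metric learning.** Clémençon et al. (2016) showed that linearly many uniformly sampled pairs preserve the $n^{-1/2}$ excess pairwise risk. Davy et al. (2026) extended this to nonuniform sampling designs. Alon et al. (2024) determined sample complexities for predicting distance comparisons. These results concern losses on random tuples, and Theorem 4.1 with Proposition 4.3 shows that the budget for such a loss can be too small for nearest neighbors by a factor of order $n$. Ihara et al. (2019) cast threshold-constrained metric learning as an LP-type problem of combinatorial dimension $O(d^2)$. The sampling bounds of Clarkson (1995) control violated constraints in that framework. Proposition 3.4 is a dimension-free counterpart for approximate violations.

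**Guarantees for downstream classifiers.** The closest work is Anonymous (2026), from which we take the realizability model and the two pair pools. Its budget-dependent bounds concern SVMs and mean-distance classifiers. For nearest neighbors, its Example 3.9 gives a data-dependent bound with no rate in the budget. Its Proposition 3.3 separates metric loss from classification risk using a representation that memorizes the sample, whereas our separation occurs for ITML itself. Verma & Branson (2015) proved $n^{-1/2}$ bounds for pairwise losses and Lipschitz classifiers, including norm-dependent versions. Rimanic et al. (2020) studied nearest neighbors after a given feature transformation. We know of no earlier sharp nearest-neighbor rates in terms of the pair budget.

**Techniques.** Bounding leave-one-out errors by dual variables is classical for kernel machines (Jaakkola & Haussler, 1999). The coloring in Proposition 3.4 adapts the block argument of Bousquet et al. (2020). Theorem 4.5 uses the standard double sample, with covers built by the online method of Zhang (2002). Our examples use the near-equidistance of high-dimensional points (Hall et al., 2005) and the hub phenomenon (Radovanović et al., 2010).

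## 6 Conclusion

We determined how the number of random pair constraints governs the worst-case risk of nearest neighbors after LogDet metric learning. For a fixed number of neighbors, uniform consistency requires superlinearly many constraints. Whether the rate $1/n$ requires quadratically many is decided by the ratio $2+\sqrt2$. We leave open whether the logarithm in Theorem 4.5 is needed for the exact minimizer, and what the sharp dependence on $C$ is.

## References

N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. *ICLR*, 2024.

Anonymous. On metric robustness, generalization and over-parameterization. Submitted to ICLR 2027, 2026.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42, 1995.

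S. Clémençon, I. Colin, and A. Bellet. Scaling-up empirical risk minimization: Optimization of incomplete U-statistics. *JMLR*, 17, 2016.

J. V. Davis, B. Kulis, P. Jain, S. Sra, and I. S. Dhillon. Information-theoretic metric learning. *ICML*, 2007.

L. Davy, S. Clémençon, and C. Laclau. Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345, 2026.

P. Hall, J. S. Marron, and A. Neeman. Geometric representation of high dimension, low sample size data. *JRSS B*, 67, 2005.

D. Ihara, N. Mohammadi, F. Sgherzi, and A. Sidiropoulos. Robust Mahalanobis metric learning via geometric approximation algorithms. arXiv:1905.09989, 2019.

T. Jaakkola and D. Haussler. Probabilistic kernel regression models. *AISTATS*, 1999.

M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 11, 2010.

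L. Rimanic, C. Renggli, B. Li, and C. Zhang. On convergence of nearest neighbor classifiers over feature transformations. *NeurIPS*, 2020.

N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. *NeurIPS*, 2015.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.

Z.-H. Zhou. Why over-parameterization of deep neural networks does not overfit? *Science China Information Sciences*, 64, 2021.

## A Auxiliary Results

Put $\beta=e^{C+1}$. The divergence $D(A)$ is the sum of $\varphi$ over the eigenvalues of $A$. Since $\varphi(t)\ge\max\{-\log t-1,\ t/2-1\}$, and $\varphi''\ge\beta^{-2}$ on $(0,\beta]$, every $A\in\mathcal A_C$ satisfies

$$\beta^{-1}I\preceq A\preceq\beta I,\qquad\|A-I\|_F^2\le2\beta^2C.\tag{5}$$

Each selected $\epsilon$-violated pair contributes at least $\gamma\varphi(e^{-\epsilon})$ to (1), whose minimum is at most $C$. Hence

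$$\text{at most }K:=\frac{C}{\gamma\varphi(e^{-\epsilon})}\text{ selected pairs are $\epsilon$-violated by }A_T,\tag{6}$$

with $K=0$ for hard constraints.

If $Z$ counts independent events whose probabilities sum to at least $\tau$, then for every $b\ge0$,

$$\Pr\{Z\le b\}\le2^b\,\mathbb E2^{-Z}\le2^be^{-\tau/2}.\tag{7}$$

**Lemma A.1 (Cells).** *For $\zeta>0$ there is $J=J(C,\zeta)$ with the following property. For every $A\in\mathcal A_C$, each class of a sample satisfying (2) splits into at most $J$ cells within which $q_A\le1-\eta+\zeta$.*

*Proof.* Let $P$ project onto the eigenvectors of $A-A^\dagger$ with eigenvalue above $\zeta/(2\beta)$. By (5), its rank is at most $32\beta^4C/\zeta^2$. A same-class difference $v$ has $\|v\|^2\le\beta$, so

$$v^\top Av\le1-\eta+\zeta/2+\beta\|Pv\|^2.$$

The projection of a class lies in a ball of radius $\sqrt\beta$ and bounded dimension. Split this ball into boundedly many pieces of squared diameter at most $\zeta/(2\beta)$. □

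**Lemma A.2 (Cover).** *For any $2n$ points, with $n\ge2$, and any $\epsilon\in(0,1]$, there is $\mathcal N\subseteq\mathcal A_C$ of size at most $n^{c(C,\epsilon)}$ such that every $A\in\mathcal A_C$ is $\epsilon$-close to a member of $\mathcal N$.*

*Proof.* Put $\zeta=\epsilon/(2\beta)$ and start with $M=0$. While some normalized pair difference $v$ has $|v^\top(A-I-M)v|>\zeta$, add $\pm\zeta vv^\top$ to $M$, with the sign of this discrepancy. Each step decreases $\|A-I-M\|_F^2$ by at least $\zeta^2$. By (5), there are at most $2\beta^2C/\zeta^2$ steps, so only polynomially many final matrices $M$ are possible.

Keep one $A$ for each outcome that occurs. If $A$ and $B$ share an outcome, then for every such $v$,

$$|v^\top(A-B)v|\le2\zeta\le\epsilon\min\{v^\top Av,\ v^\top Bv\}.\qquad\square$$

## B Proofs for Section 3

### B.1 Proof of Theorem 3.2

Write $q=q_A$ and $\sigma=\kappa(1-\eta)$. By Lemma A.1, each class splits into at most $J$ cells in which $q\le\sigma$. We will require $\kappa$ to be close to one finitely many times. These requirements involve only $\rho,C,\eta$, so $\epsilon$ can be fixed before $J$.

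**Part (a).** A light $i\in W_y$ has $q(i,i')\le\kappa$ for at least $3n_y/4>\ell$ indices $i'\in W_y$. Thus (3) gives

$$q(i,h)\le\kappa^2\qquad(i\in F,\ h\in H(i)).\tag{8}$$

If $\kappa^3<\rho$, all these pairs are violated, and $V\ge k|F|/4$.

**A common witness.** Call $p\in W_y$ a *witness* for $(i,h)$ if $q(p,i)\le\kappa$ and $q(p,h)\ge\rho/\kappa$. Both ends of a pair in (8) are light, so it has at least $n_y/2$ witnesses. Some $p$ is therefore a witness for at least half of these pairs. Sorting them by cells gives a set $\mathcal I$ of pairs with

$$|\mathcal I|\ge\frac{k|F|}{8J^2},\tag{9}$$

all witnessed by $p$, with first entries in one cell and second entries in one cell.

Put $N_0=\ell\kappa/(\kappa-1)$. Suppose $(i_1,h_1),\dots,(i_N,h_N)\in\mathcal I$ have distinct first entries and $N\ge N_0$. Set $z_j=A^{1/2}X_{i_j}$, $u_j=A^{1/2}X_{h_j}$ and $o=A^{1/2}X_p$. Let $\bar z,\bar u$ be the means, and put

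$$a^2=\frac1N\sum_j\|z_j-\bar z\|^2,\qquad b^2=\frac1N\sum_j\|u_j-\bar u\|^2,\qquad\Delta=\frac1N\sum_j\|z_j-u_j\|^2.$$

By (3) and $1-\ell/N\ge1/\kappa$,

$$2a^2=\frac1{N^2}\sum_{j,j'}\|z_j-z_{j'}\|^2\ge\frac{N-\ell}{\kappa N}\Delta\ge\frac{\Delta}{\kappa^2}.$$

Adding the cell diameters and the averaged witness inequalities, we obtain

$$\Delta\le2\kappa^2a^2,\qquad a^2,b^2\le\frac\sigma2,\qquad\|o-\bar z\|^2+a^2\le\kappa,\qquad\|o-\bar u\|^2+b^2\ge\frac\rho\kappa.\tag{10}$$

**Part (b).** We first show that no $h$ is the second entry of $N_0$ or more pairs in $\mathcal I$. Otherwise, (10) applies with $b=0$ and $\Delta=\|\bar u-\bar z\|^2+a^2$. The triangle inequality then gives

$$\frac\rho\kappa\le\Big(\sqrt{\kappa-a^2}+a\sqrt{2\kappa^2-1}\Big)^2.$$

As $\kappa\downarrow1$, the maximum of the right side over $a^2\le\sigma/2$ tends to $1+\sqrt{1-\eta^2}$. This limit is less than $\rho$, since either $\rho>2$, or $\rho=2$ and $\eta>0$. We obtain a contradiction for $\kappa$ close to one.

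Next, any vectors $z,z',u,u'$ satisfy the classical quadrilateral identity

$$\|z-z'\|^2+\|u-u'\|^2+\|z-u\|^2+\|z'-u'\|^2-\|z-u'\|^2-\|z'-u\|^2=\|z-z'+u'-u\|^2.$$

For $(i,h),(i',h')\in\mathcal I$, it combines with (8) to give

$$q(i,h')+q(i',h)\le2\sigma+2\kappa^2<2\rho/\kappa.$$

The last inequality holds for $\kappa$ close to one because $4-2\eta<2\rho$. Hence $(i,h')$ is violated for at least half of the ordered pairs in $\mathcal I^2$. Each violated pair arises at most $kN_0$ times, so $|\mathcal I|^2\le2kN_0V$. Now apply (9).

**Part (c).** Suppose $\mathcal I$ has at least $N_0$ distinct first entries, and choose one pair for each. Since $\|\bar z-\bar u\|^2\le\Delta$, (10) gives

$$\frac\rho\kappa\le\Big(\sqrt{\kappa-a^2}+\sqrt2\,\kappa a\Big)^2+\frac\sigma2.$$

The function $\sqrt{1-a^2}+\sqrt2a$ increases on $[0,1/\sqrt2]$. As $\kappa\downarrow1$, the maximum of the right side over $a^2\le\sigma/2$ therefore has limit at most

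$$\Big(1+\frac1{\sqrt2}\Big)^2+\frac{1-\eta}2=2+\sqrt2-\frac\eta2<\rho.$$

This is a contradiction for $\kappa$ close to one. Thus $|\mathcal I|\le kN_0$, and (9) proves the claim.

**Part (d).** Suppose $(i,h)\in\mathcal I$, and put $v=X_i-X_p$ and $v'=X_h-X_i$. By (8), the witness inequalities and the parallelogram law,

$$(v-v')^\top A(v-v')\le2\kappa+2\kappa^2-4/\kappa.$$

In the norm defined by $A^\dagger$, the vector $v$ has length at most $1$ and $v'$ has length at least $2$. By (5), the left side is therefore at least $\beta^{-2}$. The right side tends to zero as $\kappa\downarrow1$. Hence $\mathcal I$, and with it $F$, is empty. □

### B.2 Proof of Proposition 3.3

Write $A=A_T$. Convexity of $D$ and (4) give

$$C\ge D(A^\dagger)-D(A)\ge\langle I-A^{-1},A^\dagger-A\rangle=\sum_{e\in T}\lambda_e\big(q_A(e)-q_{A^\dagger}(e)\big).$$

If $\lambda_e>0$, then $e$ is same-class and $q_A(e)\ge1$. If $\lambda_e<0$, then $e$ is different-class and $q_A(e)\le\rho$. In both cases, (2) makes the summand at least $\eta|\lambda_e|q_A(e)$. Hence $w(T)\le C/\eta$.

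Let $B=A_{T\setminus U}$ have multipliers $\lambda'_e$. Let $t_j$ be the eigenvalues of $A^{-1/2}BA^{-1/2}$, and put $\xi=\max_j|t_j-1|$. Subtracting the two instances of (4) gives

$$\begin{aligned}\sum_j\frac{(t_j-1)^2}{t_j}&=\langle B^{-1}-A^{-1},A-B\rangle\\&=\sum_{e\in T\setminus U}(\lambda'_e-\lambda_e)\big(q_A(e)-q_B(e)\big)-\sum_{e\in U}\lambda_e\big(q_A(e)-q_B(e)\big).\end{aligned}$$

The sum over $T\setminus U$ is nonpositive, because subgradients of convex functions are monotone. The sum over $U$ has absolute value at most $\xi w(U)$. Thus $\xi^2/(1+\xi)\le\xi\epsilon/4$, so $\xi\le\epsilon/3$ and every $t_j$ lies in $[e^{-\epsilon},e^\epsilon]$. □

### B.3 Proof of Proposition 3.4

Color the selected pairs independently and uniformly with $Q=\lceil4C/(\eta\epsilon)\rceil$ colors, obtaining classes $T_1,\dots,T_Q$. Let $E_j$ be the set of all sample pairs that are $2\epsilon$-violated by $A_{T\setminus T_j}$.

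By Proposition 3.3, some color has $w(T_j)\le\epsilon/4$, and then $A_{T\setminus T_j}$ is $\epsilon$-close to $A_T$. For this color, $G_+\cup G_-\subseteq E_j$, and $|E_j\cap T|\le K$ by (6). It therefore suffices to bound, for each fixed $j$, the probability that

$$\sum_{e\in E_j}\theta_e\ge\tau\qquad\text{and}\qquad|E_j\cap T|\le K.\tag{11}$$

Condition on $T\setminus T_j$, which determines $E_j$. Each remaining pair belongs to $T_j$ independently, with probability

$$\frac{\theta_e/Q}{1-\theta_e+\theta_e/Q}\ge\frac{\theta_e}Q.$$

If (11) is still possible, these probabilities sum to at least $(\tau-K)/Q$ over the remaining pairs of $E_j$. By (7) and a union bound over colors, the required probability is at most $Q2^Ke^{-(\tau-K)/(2Q)}$. □

### B.4 Proof of Proposition 3.5

First take $\delta=0$. For $t$ close to one, every nonexceptional same-class squared distance is at most $t^2<1$. The smallest nonexceptional different-class squared distances in Examples A, B and C are, respectively,

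$$(1+t)^2a^2,\qquad(t^2+a)^2+a^2,\qquad(t+t^2)^2.$$

As $t\uparrow1$, these tend to $2$, $2+\sqrt2$ and $4$. In D and E, the smallest such distance is at least $4\rho^2$. Fix $t$ so that these distances exceed $\rho$ in every applicable example.

The squared distances from a victim to its hub in A–E are $(1+t^2)a^2$, $t^4$, $t^4$, $0$ and $a^2$. All are less than $t^2$, while every other point is at squared distance at least $t^2$ from the victim. The inequalities needed for (i) and (ii) are strict, so they persist for small $\delta>0$.

For (iii), take $A^\dagger=\operatorname{diag}(2\rho/\delta^2,\delta,I)$. Different-class pairs have $q_{A^\dagger}\ge2\rho$. Same-class pairs have $q_{A^\dagger}\le4\rho^2\delta+t^2(1+\delta)$, which is at most $1-\eta_0$ for $\eta_0=(1-t^2)/2$ and small $\delta$. Finally, put $C_0=D(A^\dagger)=\varphi(2\rho/\delta^2)+\varphi(\delta)$. □

## C Proofs for Section 4

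### C.1 Upper bound in Theorem 4.1

Take $\epsilon$ from Theorem 3.2. Draw $n+1$ observations, select pairs $T$ with probabilities $\theta_e$, and put $A=A_T$. Let $A^{(i)}$ be the matrix learned after deleting all pairs containing $i$. Call $i$ an *error* if the other $n$ observations misclassify it under $A^{(i)}$. Each index is an error with probability equal to the expected risk.

Call $i$ *stable* if the selected pairs containing it have weight at most $\epsilon/4$. By Proposition 3.3, at most $8C/(\eta\epsilon)$ indices are unstable, and $A^{(i)}$ is $\epsilon$-close to $A$ for every stable $i$.

Let $\mathcal E$ be the event that both classes have at least $\pi_0n/2$ members and $|G_-|\le\pi_0kn/32$. The Chernoff bound and Proposition 3.4 give

$$\Pr(\mathcal E^c)\le c/n+ce^{-km/(cn)}.$$

Work on $\mathcal E$ and fix $y$. At most $4|G_-|/n_y\le k/4$ indices outside $W_y$ fail to be light. At most $8|G_+|/n_y$ indices inside $W_y$ fail to be light.

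Let $F$ consist of the stable, light errors in $W_y$. For $i\in F$, at least $k/2$ of its $k$ neighbors under $A^{(i)}$ have the other label. Let $H(i)$ be the light ones among these, so that $k/4\le|H(i)|\le k$.

If $h\in H(i)$, then $q_{A^{(i)}}(i,h)\le q_{A^{(i)}}(i,i')$ for every $i'\in W_y$ other than $i$ and at most $k-1$ neighbors. Closeness gives (3) with $\ell=k$, and $k\le n_y/4$. Theorem 3.2 therefore applies, with $V\le|G_-|$.

Since $\mathbb E|G_-|\le c/\theta$, its four parts bound $\mathbb E[|F|\mathbf 1_{\mathcal E}]$ by

$$\frac c{k\theta},\qquad\frac c{\sqrt\theta},\qquad ck,\qquad0$$

in their respective ranges. The smallest applicable bound is at most $cnr$. On $\mathcal E$, the errors in $W_y\setminus F$ number at most $c+c|G_+|/n$, which has expectation at most $c$ because $\theta_+\ge1/n$. Sum over $y$, divide by $n+1$, and add $\Pr(\mathcal E^c)$. □

### C.2 Lower bound in Theorem 4.1

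Use the examples of Section 3.3 with $N$ victims. Give each hub mass $4k/n$ and each victim mass $\nu/n$, where $\nu\le k/8$. Give $P_0$ and $P_1$ the masses that make both classes have probability $1/2$. These masses are nonnegative for all choices below, since $m\ge n\ge16k$.

Fix a victim as the test point. By (7), its hub appears fewer than $k$ times in $S$ with probability at most $2^{k-1}e^{-2k}<1/6$. By Markov's inequality, the victim itself appears at least $k/2$ times with probability at most $1/4$.

Suppose that neither event occurs and no exceptional pair is selected. By Proposition 3.5, the learner returns $I$, and copies of the hub form a strict majority of the $k$ neighbors. Consequently,

$$\Pr\{\text{an exceptional pair is selected}\}\le\frac14\quad\implies\quad\text{expected risk}\ge\frac{N\nu}{3n}.\tag{12}$$

In Examples A–C with $N'$ hubs, the expected number of selected exceptional pairs is at most $4\theta kN'N\nu$.

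**Example A.** Take $N=n$ and $\nu=1/(16k\theta n)$. Then (12) gives $n/(48km)$ for $\rho<2$.

**Example B.** If $2k\sqrt\theta\le1$, take $N=N'=\lfloor1/(2k\sqrt\theta)\rfloor$ and $\nu=k/8$. The total hub mass is at most $2/\sqrt m\le1/2$. Then (12) gives $1/(96\sqrt m)$ for $\rho<2+\sqrt2$.

**Example C.** Take $N=1$ and $\nu=\min\{k/8,1/(16k\theta)\}$. Then (12) gives $\frac1{48}\min\{k/n,n/(km)\}$ for $\rho<4$. This also covers the case $2k\sqrt\theta>1$ omitted above, since then $k/n\ge n/(4km)$.

These three examples prove $\mathcal R_\eta\ge r/c$.

**Example D.** Take $N=1$ and $\nu=1/8$. The victim is sampled with probability at most $1/8$, so (12) gives $1/(24n)$.

**Example E.** Take $N=n$ and $\nu=1/8$. The hub appears more than $16k$ times with probability at most $1/4$. With probability at least $1/3$, both earlier count conditions therefore hold and there are at most $16kn$ exceptional sample pairs. If $\theta\le1/2$, none of them is selected with conditional probability at least

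$$(1-\theta)^{16kn}\ge e^{-32km/n}.$$

The expected risk is then at least $e^{-32km/n}/24$. If $\theta>1/2$, this quantity is smaller than the bound from Example D.

The largest of these bounds is at least a constant multiple of their sum. □

### C.3 Proposition 4.3 and Remark 4.4

For Proposition 4.3, put $\epsilon=s/4$ and draw $n+2$ observations. At most $16C/(\eta\epsilon)$ indices have incident weight above $\epsilon/8$. Deleting any two other indices yields a matrix $\epsilon$-close to $A_T$. If that matrix $s$-violates the deleted pair, the pair belongs to $G_+\cup G_-$.

The expected number of pairs that are $s$-violated after deleting their endpoints is thus at most $cn+\mathbb E|G_+|+\mathbb E|G_-|\le cn$. Divide by $\binom{n+2}2$. □

For Remark 4.4, (2) and (5) give $q_A\ge\rho\beta^{-2}$ on different-class pairs, for every $A\in\mathcal A_C$. The support of each class has Euclidean diameter at most $\sqrt\beta$. Split it into $c^d$ fixed cells of squared diameter at most $\beta^{-3}$, so that $q_A\le\beta^{-2}$ within each cell.

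A test point with at least $k$ training points in its cell is classified correctly. Among $n+1$ observations, at most $k$ per cell lack this many companions. Exchangeability gives the bound. □

### C.4 Proof of Theorem 4.5

The lower bound follows from Examples A–D. Their analysis used only that, given $S$, each different-class pair is selected with probability at most $\theta$. This holds in both sampling schemes.

For the upper bound, we use only that the output $A$ lies in $\mathcal A_C$ and has property (6). We may assume that $n$ exceeds a constant.

**A double sample.** Draw a sample $W$ of size $2n$, and let $S$ be a uniformly random half. The expected risk is the expected fraction of $W\setminus S$ that is misclassified. Except with probability $2e^{-\pi_0n/4}$, both classes of $W$ have at least $\pi_0n$ members. Fix such a $W$, take $\epsilon$ from Theorem 3.2, and take $\mathcal N$ from Lemma A.2.

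Generate the experiment as follows. Put each index in $S$ independently with probability $1/2$, and independently mark each pair with probability $\theta_e$. A pair is selected if it is marked and lies within $S$. Finally, condition on $|S|=n$, which multiplies failure probabilities by at most $2n+1$.

Call $B\in\mathcal N$ *accepted* if at most $K$ of its violated pairs are selected. By (6), any $B$ that is $\epsilon$-close to the output is accepted.

**Three uniform estimates.** Put $L=\lceil c_1\log n\rceil$ and $\ell=4k+L$. Fix $B$ and $y$, and define violations and lightness using $B$ on $W$. For $i\in W_y$, let $d_i$ count its violated pairs with $S\setminus W_y$. Consider these statements.

1. For every $i\in W_y$, at least $k$ of the $\ell$ members of $W_y$ nearest to $i$ under $B$ belong to $S$.
2. If $B$ is accepted, then $\sum_{i\in W_y}\min\{1,\theta d_i\}\le L$.
3. If $B$ is accepted, then fewer than $L$ members of $W_y$ fail to be light.

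We bound their failure probabilities before conditioning on $|S|=n$. By (7), statement 1 fails with probability at most $2n\cdot2^ke^{-\ell/4}\le2ne^{-L/4}$.

For statement 2, condition on $S\setminus W_y$. The events that $i\in S$ and one of its $d_i$ pairs is marked are independent over $i\in W_y$. Their probabilities are

$$\tfrac12\big(1-(1-\theta)^{d_i}\big)\ge\tfrac14\min\{1,\theta d_i\}.$$

Distinct events supply distinct selected violated pairs. By (7), the failure probability is at most $2^Ke^{-L/8}$.

For statement 3, suppose that $W_y$ contains a set $U$ of $L$ indices that are not light. Each has at least $n_y/4-L\ge\pi_0n/8$ violated partners in $W_y\setminus U$. Except with probability $Le^{-\pi_0n/128}$, each has at least $\pi_0n/32$ of these in $S$.

Condition on such a value of $S\setminus U$. Since $\theta_+\ge1/n$, each member of $U$ independently supplies a selected violated pair with probability at least $\pi_0/128$. By (7), $B$ is then accepted with probability at most $2^Ke^{-\pi_0L/256}$.

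Choose $c_1$ large. A union bound shows that, even given $|S|=n$, all three statements hold for all $B$ and $y$ with probability at least $1-1/n$.

**Counting test errors.** Work on this event, and take an accepted $B$ that is $\epsilon$-close to $A$.

We claim that fewer than $k/4$ members of $S\setminus W_y$ fail to be light. Otherwise, choose $k'=\lceil k/4\rceil$ of them, and let $d'_i\le k'$ count their violated pairs with $i$. Then

$$\sum_{i\in W_y}\min\{1,\theta d_i\}\ge\sum_{i\in W_y}\frac{d'_i}{k'}\min\{1,\theta k'\}\ge\frac{n_y}4\min\{1,\theta k/4\}>L.$$

The last step uses $\theta kn=km/n\ge c\log n$ with $c$ large. This contradicts statement 2 and proves the claim.

Let $F$ consist of the misclassified light indices $i\in W_y\setminus S$ with $\theta d_i<1$. By statements 2 and 3, this omits at most $2L$ errors of label $y$. Let $H(i)$ be the light indices of the other label among the $k$ neighbors of $i$ under $A$. The claim gives $k/4\le|H(i)|\le k$.

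Condition (3) holds for $B$. If it failed for some $h\in H(i)$, the $\ell$ members of $W_y$ nearest to $i$ under $B$ would all be strictly closer than $h$ under $A$. At least $k$ of them belong to $S$, so $h$ could not be a neighbor.

Thus $F$ is $(k,\ell)$-exposed for $B$. Moreover,

$$\ell\le\pi_0n/2+L<3n_y/4,\qquad\ell\le5kL,\qquad V\le\sum_{i\in F}d_i\le L/\theta.$$

The four parts of Theorem 3.2 bound $|F|$ by $4L/(k\theta)$, $cL/\sqrt\theta$, $ckL$ and $0$. Hence $|F|\le cnrL$. Adding the omitted errors, summing over $y$ and dividing by $n$ proves the upper bound.

**Fixed-size selection.** Consider a pool of size $N$ with sampling fraction $\vartheta\in\{\theta_+,\theta\}$. Realize its selection as the first $\lfloor\vartheta N\rfloor$ entries of a uniform permutation. A prefix of independent length $\mathrm{Bin}(N,\vartheta/2)$ selects pairs independently with probability $\vartheta/2$. It is contained in the fixed-size selection except with probability $e^{-\vartheta N/6}$.

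Except with exponentially small probability, both classes of $S$ have at least $\pi_0n/2$ members, and then $\vartheta N\ge n/c$ for both pools. The output inherits property (6) for the smaller selection. Halving the selection probabilities changes only the constants in the argument above. □
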